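\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde g}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\SLAM}{\textbf{SLAM}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{The Stochastic LineseArch Method (SLAM) with a Nonconvex Regularizer: A Sharp Batch-Size Threshold}
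\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of removing convexity of the nonsmooth term $r$ from the guarantees for the Stochastic LineseArch Method (\SLAM) in \cite{WSX26}. Assume that the sampled gradients are unbiased, uniformly $L$-Lipschitz and of bounded variance. Let $s$ be the initial stepsize, $\alpha<1/2$ the Armijo parameter, and $\rho\in[0,\infty]$ the weak convexity modulus of $r$. If $Ls<1$ or $\rho s<1$, the guarantees remain independent of the dimension $n$. If $Ls>1$ and $\rho s\ge1$, the linesearch can overfit its batch: we construct a problem on which, with high probability, batches of size up to a constant times $n(Ls/\alpha)^2$ keep every iterate far from stationarity for exponentially many iterations. Batches larger by a constant factor suffice for every closed $r$ whose proximal points exist. The constants are absolute when $\alpha\le1/4$ and $Ls\ge3/2$. In this second regime, with batch sizes proportional to the iteration budget, the worst-case iteration and sample complexities are $\Theta(\epsilon^{-2}+n)$ and $\Theta(\epsilon^{-4}+n^2)$.
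\end{abstract}

\section{Introduction}

Consider the composite stochastic program
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ \phi(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\E[F(x,\xi)],
\end{equation}
in which every $F(\cdot,\xi)$ has an $L$-Lipschitz gradient and $r$ is proper and closed. The method \SLAM{} of Wang, Shanbhag and Xie \cite{WSX25} takes proximal stochastic gradient steps. It selects the stepsize by backtracking from an arbitrary $s>0$, using an Armijo test on the batch that produced the gradient. In \cite{WSX26}, the same authors obtain dimension-free iteration and sample complexities $\mathcal O(\epsilon^{-2})$ and $\mathcal O(\epsilon^{-4})$ without assuming that $\nabla f$ is bounded or that $r$ is Lipschitz.

The one structural assumption left on $r$ is \emph{convexity}. The key lemma of \cite{WSX26} uses it to keep the trial point close to a point that does not depend on the batch. For a prescribed stepsize below $1/(2L)$, convexity of $r$ is unnecessary \cite{XJY}, so one might expect to remove it here as well. The purpose of this paper is to show that this cannot be done for free, and to find the price. Let $r$ be $\rho$-weakly convex, with $\rho=\infty$ allowed. Under the assumptions of Section~\ref{sec:2}, and for Armijo parameter $\alpha<1/2$, we prove the following.
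\begin{enumerate}
\item[(a)] \emph{Lower bound.} If $Ls>1$ and $\rho s\ge1$, then batches of size up to a constant times $n(Ls/\alpha)^2$ can keep the stationarity residual above a dimension-free constant for $e^{\Omega(n)}$ iterations, with high probability. This holds for every sequence of resetting periods (Theorem~\ref{thm:lower}).
\item[(b)] \emph{Matching upper bound.} After $K$ iterations with batch size $N$, the mean-square residual is $\mathcal O(1/K+1/N)$, with dimension-free constants, once $N$ exceeds an absolute constant times $n(Ls/\alpha)^2$. No condition on $N$ is needed if $Ls<1$, if $\rho s<1$, or if the test uses a second batch (Theorem~\ref{thm:upper}).
\end{enumerate}
Thus, for $Ls\ne1$, the guarantees of \SLAM{} are dimension-free if and only if $s\min\{L,\rho\}<1$ (Corollary~\ref{cor}). Meeting this condition requires prior knowledge of $L$ or $\rho$. A logarithmic dependence on $n$ already occurs under a sparsity constraint (Proposition~\ref{prop:sparse}).

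The closest earlier results are \cite{WSX26} and \cite{XJY}, and our cases $\rho s<1$ and $Ls<1$ are short adaptations of their respective proofs. The main contributions are the lower bound and the matching Lemma~\ref{lem:uniform}. Other methods that handle nonconvex $r$ without knowing $L$ appear in \cite{LOL,Yuan}. Our construction borrows the idea of randomly activated penalties on a packing of the sphere from Feldman's lower bounds for empirical risk minimization \cite{Feldman}, which build on \cite{SSSS}. Small sample-dependent terms that steer gradient descent toward an overfitted point are used in \cite{AKL,SSK}. Those overfitting results concern a fixed data set. Here every batch is fresh, its gradient is accurate, and it is used for a single step. A failure of in-sample feedback for a different stepsize rule is given in \cite{ZGYU}. Lemma~\ref{lem:uniform} bounds an offset empirical process in the spirit of \cite{LRS}, and a similar sample-size condition arises for empirical risk minimization in \cite{ZYJ}.

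\medskip\noindent\textbf{Use of AI.} This paper, including its proofs, was produced by an AI model (Claude).

\medskip\noindent\textbf{Notation.} The norm is Euclidean, $[u]_+\triangleq\max\{u,0\}$, and $\iota_P$ equals $0$ on $P$ and $+\infty$ elsewhere. The function $r$ is \emph{$\rho$-weakly convex} if $r+\frac\rho2\|\cdot\|^2$ is convex; for $\rho=\infty$ this imposes no condition. We write $\hat\partial$ for the Fr\'echet subdifferential, and $C$ for an absolute constant that may change between occurrences.

\section{Assumptions and Algorithm}\label{sec:2}

Let $X$ be the convex hull of $\dom(r)$. Every problem covered by \cite{WSX26} satisfies the following assumptions.

\begin{assumption}\label{as:1}
The function $r$ is proper and closed. For all $v\in\R^n$ and $t\in(0,s]$, the set $\prox_{tr}(v)\triangleq\operatorname{argmin}_y\{r(y)+\frac1{2t}\|y-v\|^2\}$ is nonempty. The initial point satisfies $\phi(x_0)-\inf\phi\le\Delta<\infty$.
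\end{assumption}

\begin{assumption}\label{as:2}
The function $f$ and every $F(\cdot,\xi)$ are continuously differentiable on an open set containing $X$, and every $\nabla F(\cdot,\xi)$ is $L$-Lipschitz on $X$.
\end{assumption}

\begin{assumption}\label{as:3}
Let $g\triangleq\nabla f$. There is $\sigma>0$ such that, for all $x\in X$,
\[
\E F(x,\xi)=f(x),\qquad \E\nabla F(x,\xi)=g(x),\qquad \E\|\nabla F(x,\xi)-g(x)\|^2\le\sigma^2 .
\]
\end{assumption}

At iteration $k$, a batch of $N_k$ i.i.d.\ samples is drawn independently of the history $\mathcal F_k$. Let $\tf_k$ be the average of the sampled functions, $\tg_k\triangleq\nabla\tf_k$ and $\tilde\phi_k\triangleq\tf_k+r$. The trial point $x_k(t)\in\prox_{tr}(x_k-t\tg_k(x_k))$ is given by any fixed measurable selection. It is accepted if
\begin{equation}\label{eq:armijo}
\tilde\phi_k(x_k(t))-\tilde\phi_k(x_k)\le-\frac{\alpha}{t}\|x_k(t)-x_k\|^2 .
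\end{equation}

\begin{algorithm}[h]
\caption{\SLAM{} \cite{WSX25}}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\dom(r)$, $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $s>0$, periods $\{p_j\}$, batch sizes $\{N_k\}$.
\For{$k=0,\dots,K-1$}
\State Draw a batch of size $N_k$.
\State Set $t_k\gets s$ if $k$ opens a period (as $k=0$ does), and $t_k\gets t_{k-1}$ otherwise.
\State While \eqref{eq:armijo} fails at $t=t_k$, set $t_k\gets\beta t_k$.
\State Set $x_{k+1}\gets x_k(t_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Stationarity measure]
As in \cite{XJY}, we use $\res(x)\triangleq\dist(0,\hat\partial\phi(x))$. The residual in \cite{WSX26} is $G_s(x)\triangleq(x-\prox_{sr}(x-sg(x)))/s$. For convex $r$, nonexpansiveness gives $\|G_s(x)\|\le\res(x)$. Our upper bounds control $\res$, and Theorem~\ref{thm:lower} bounds both quantities from below.
\end{remark}

\begin{remark}[Effective dimension]\label{rem:dim}
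Let $n_r\ge1$ be any number with the following property: for all $x\in\dom(r)$, $\eta>0$ and $u\in(0,1]$, the set $\{y\in\dom(r):\|y-x\|\le\eta\}$ contains a $u\eta$-net of at most $(3/u)^{n_r}$ points. The usual volume argument shows that $n_r=n$ is always admissible. If $\dom(r)$ consists of $q$-sparse vectors, a union over supports allows $n_r=2q\log(en/q)$.
\end{remark}

\begin{remark}[A two-batch test]\label{rem:two}
For comparison we also analyze a variant. It draws a second, independent batch of size $N_k$ with average $\hat f_k$, keeps the trial points unchanged, and replaces $\tilde\phi_k$ in \eqref{eq:armijo} by
\[
y\mapsto\hat f_k(y)+\big(\tg_k(x_k)-\nabla\hat f_k(x_k)\big)^\top y+r(y).
\]
Fresh samples are used to estimate curvature in \cite{LLX} as well.
\end{remark}

\section{Convergence analysis}

Assumptions~\ref{as:1}--\ref{as:3} hold throughout this section. Define
\[
d_k\triangleq x_{k+1}-x_k,\qquad h_k\triangleq f-\tf_k,\qquad e_k\triangleq\nabla h_k(x_k).
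\]

\begin{lemma}[Bounds on $t_k$ and on the residual]\label{lem:step}
Let $c\triangleq\min\{s,\beta(1-2\alpha)/L\}$. For Algorithm~\ref{alg} and its two-batch variant, $t_k$ belongs to the finite set $\cT\triangleq\{s\beta^j: j=0,1,\dots\}\cap[c,s]$, and
\begin{equation}\label{eq:res}
\res(x_{k+1})^2\le4\Big(\frac1c+L^2s\Big)\frac{\|d_k\|^2}{t_k}+2\|e_k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $d=x_k(t)-x_k$. Comparing $x_k(t)$ with $x_k$ in the proximal subproblem gives
\begin{equation}\label{eq:proxineq}
\tg_k(x_k)^\top d+r(x_k(t))-r(x_k)\le-\frac{\|d\|^2}{2t}.
\end{equation}
In both tests, the smooth part has an $L$-Lipschitz gradient that equals $\tg_k(x_k)$ at $x_k$. The left side of \eqref{eq:armijo} is therefore at most $-(1-Lt)\|d\|^2/(2t)$. Hence every $t\le(1-2\alpha)/L$ is accepted, and $t_k\in\cT$ by induction.

Optimality in the subproblem gives $g(x_{k+1})-\tg_k(x_k)-d_k/t_k\in\hat\partial\phi(x_{k+1})$. This vector has norm at most $(L+1/t_k)\|d_k\|+\|e_k\|$. Squaring and using $c\le t_k\le s$ yields \eqref{eq:res}.
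\end{proof}

In the next two lemmas, $h$ denotes $f$ minus the average of $N$ i.i.d.\ sampled functions.

\begin{lemma}[Sampling error at a fixed point]\label{lem:fixed}
For fixed $x,y\in X$ and $\lambda>0$,
\[
\E\big[h(y)-h(x)-\lambda\|y-x\|^2\big]_+\le\frac{\sigma^2}{4\lambda N}.
\]
\end{lemma}

\begin{proof}
As in \cite{WSX26}, integrating $\nabla h$ along the segment from $x$ to $y$ and applying Jensen's inequality gives $\E(h(y)-h(x))^2\le\sigma^2\|y-x\|^2/N$. Now use $[u-v]_+\le u^2/(4v)$ for $v>0$.
\end{proof}

For nonconvex $r$, the trial point need not be near any fixed point. The next lemma shows that, above a threshold on $N$, taking the supremum over all $y$ costs only an absolute constant. The dimension enters the threshold but not the bound, and $\dom(r)$ may be unbounded.

We use three standard inequalities. Let $\mathcal Q$ be a separable class of functions of $\xi$ that contains $0$. Suppose that its members have mean zero, variance at most $v$, and absolute value at most $U$. Let $W$ be the supremum of their means over $N$ i.i.d.\ samples.
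\begin{itemize}
\item \emph{Symmetrization and Dudley's bound} \cite{BLM}. If for each $u\in(0,1]$ the class has a $2Uu$-net in the supremum norm of size at most $(3/u)^{n_r}$, then $\E W\le CU\sqrt{n_r/N}$.
\item \emph{Bousquet's inequality} \cite{Bousquet}. For $z>0$, with probability at least $1-e^{-z}$,
\[
W\le\E W+\sqrt{2z(v+2U\E W)/N}+Uz/(3N).
\]
\item \emph{Bennett's inequality} \cite{BLM}. The sample mean of one member exceeds $a>0$ with probability at most $(ev/(aU))^{Na/U}$.
\end{itemize}

\begin{lemma}[Sampling error at all points]\label{lem:uniform}
There are absolute constants $C_1,C_2$ such that, if $x\in\dom(r)$, $0<\lambda\le L$ and $N\ge C_1n_r(L/\lambda)^2$, then
\[
\E\sup_{y\in\dom(r)}\big\{h(y)-h(x)-\lambda\|y-x\|^2\big\}\le\frac{C_2\sigma^2}{\lambda N}.
\]
\end{lemma}

\begin{proof}
Let $H(\cdot,\xi)=f-F(\cdot,\xi)$, whose gradient is $2L$-Lipschitz on $X$. Define
\[
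Q(y,\xi)\triangleq H(y,\xi)-H(x,\xi)-\nabla H(x,\xi)^\top(y-x),
\]
and let $\bar Q(y)$ be its sample mean. By Young's inequality,
\[
h(y)-h(x)-\lambda\|y-x\|^2\le\frac{\|\nabla h(x)\|^2}{2\lambda}+\bar Q(y)-\frac\lambda2\|y-x\|^2 .
\]
The first term has mean at most $\sigma^2/(2\lambda N)$. To bound the rest, put
\[
\eta_0^2\triangleq\frac{64e\sigma^2}{\lambda L},\qquad\eta_j\triangleq2^j\eta_0,\qquad W_j\triangleq\sup\{\bar Q(y):y\in\dom(r),\ \|y-x\|\le\eta_j\}
\]
for $j\in\mathbb Z$. Splitting $\dom(r)\setminus\{x\}$ into the shells $\eta_j/2<\|y-x\|\le\eta_j$ gives
\[
\E\sup_y\Big\{\bar Q(y)-\frac\lambda2\|y-x\|^2\Big\}\le\sum_{j\in\mathbb Z}I_j,\qquad I_j\triangleq\E\big[W_j-\lambda\eta_j^2/8\big]_+ .
\]

On the convex set $\{y\in X:\|y-x\|\le\eta_j\}$, the function $Q(\cdot,\xi)$ is $2L\eta_j$-Lipschitz and bounded in absolute value by $U_j\triangleq L\eta_j^2$. Each $Q(y,\cdot)$ has mean zero. Writing it as the integral of $(\nabla H(\cdot,\xi)-\nabla H(x,\xi))^\top(y-x)$ along the segment shows that its variance is at most $4\sigma^2\eta_j^2$. We may therefore use the variance bound $v_j\triangleq\min\{U_j^2,4\sigma^2\eta_j^2\}$.

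Dudley's bound applies by Remark~\ref{rem:dim}. We choose $C_1\ge128$ large enough that it gives $\E W_j\le\lambda\eta_j^2/32$. Let $Y_j\triangleq[W_j-2\E W_j]_+$. By Bousquet's inequality and $2\sqrt{zU_j\E W_j/N}\le\E W_j+zU_j/N$,
\[
\Prob\Big(Y_j>\sqrt{2zv_j/N}+4U_jz/(3N)\Big)\le e^{-z}\quad\text{for all }z>0 .
\]
Consequently, for $q\in\{2,4\}$,
\begin{equation}\label{eq:mom}
I_j\le\E\big[Y_j-\lambda\eta_j^2/16\big]_+\le\frac{\E Y_j^q}{(\lambda\eta_j^2/16)^{q-1}}\le C\,\frac{(v_j/N)^{q/2}+(U_j/N)^q}{(\lambda\eta_j^2)^{q-1}} .
\end{equation}
We sum over three ranges of radii, noting that $\sigma/L\le\eta_0$.

\emph{Small radii.} If $\eta_j\le\sigma/L$, then \eqref{eq:mom} with $q=2$ and $v_j\le U_j^2$ gives $I_j\le CL^2\eta_j^2/(\lambda N)$. These bounds form a geometric series with sum at most $C\sigma^2/(\lambda N)$.

\emph{Intermediate radii.} If $\sigma/L<\eta_j\le\eta_0$, then \eqref{eq:mom} with $q=4$ and $v_j\le4\sigma^2\eta_j^2$ gives
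\[
I_j\le C\Big(\frac{\sigma^4}{N^2\lambda^3\eta_j^2}+\frac{L^4\eta_j^2}{N^4\lambda^3}\Big).
\]
The two geometric series sum to at most
\[
\frac{C\sigma^2}{\lambda N}\Big(\frac{L^2}{N\lambda^2}+\frac{L^3}{N^3\lambda^3}\Big)\le\frac{C\sigma^2}{\lambda N}.
\]

\emph{Large radii.} Let $j\ge1$ and $M\triangleq N\lambda/(16L)$, so that $M\ge8n_rL/\lambda\ge8$. Take the net of Remark~\ref{rem:dim} with $u=\lambda/(32L)$. It has at most $(96L/\lambda)^{n_r}\le2^M$ points. If $W_j>\lambda\eta_j^2/8$, then $\bar Q>\lambda\eta_j^2/16$ at some point of the net. By Bennett's inequality with $v=4\sigma^2\eta_j^2$, this has probability at most $4^{-jM}$ at each point. Since $W_j\le U_j$,
\[
\sum_{j\ge1}I_j\le L\eta_0^2\sum_{j\ge1}4^j\,2^M4^{-jM}\le8L\eta_0^2\,2^{-M}\le\frac{C\sigma^2}{\lambda N}.
\]
The last step uses $2^M\ge M^2\ge N/2$. Adding the three ranges proves the lemma.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
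In each of the following cases, there is a random variable $\Psi_k\ge0$ such that
\begin{equation}\label{eq:descent}
\phi(x_{k+1})-\phi(x_k)\le-\frac{\bar\alpha}{t_k}\|d_k\|^2+\Psi_k,\qquad\E[\Psi_k\mid\mathcal F_k]\le\frac{\Gamma\sigma^2}{N_k}.
\end{equation}
\begin{enumerate}
\item[(i)] $Ls<1$. Here $\bar\alpha=(1-Ls)/4$ and $\Gamma=s/(1-Ls)$.
\item[(ii)] $r$ is $\rho$-weakly convex and $\rho s<1$. Here $\bar\alpha=\alpha/2$ and $\Gamma=|\cT|\,s\big(\frac1\alpha+\frac{Ls+2}{(1-\rho s)^2}\big)$.
\item[(iii)] $Ls\ge1$ and $N_k\ge4C_1n_r(Ls/\alpha)^2$. Here $\bar\alpha=\alpha/2$ and $\Gamma=2C_2s/\alpha$.
\item[(iv)] The two-batch test is used. Here $\bar\alpha=\alpha/2$ and $\Gamma=(|\cT|+2)s/\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
All expectations are conditional on $\mathcal F_k$. In case (i), inequality \eqref{eq:proxineq}, smoothness of $f$ and Young's inequality give
\[
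\phi(x_{k+1})-\phi(x_k)\le-\frac{1-Ls}{2t_k}\|d_k\|^2+e_k^\top d_k\le-\frac{1-Ls}{4t_k}\|d_k\|^2+\frac{s\|e_k\|^2}{1-Ls}.
\]

For the other cases, let $\lambda\triangleq\alpha/(2s)$. In cases (ii) and (iii), the test \eqref{eq:armijo} gives the first inequality in \eqref{eq:descent} with
\[
\Psi_k=\big[h_k(x_{k+1})-h_k(x_k)-\lambda\|d_k\|^2\big]_+ .
\]
Case (iii) now follows from Lemma~\ref{lem:uniform}.

In case (ii), $\prox_{tr}$ is single-valued and $(1-\rho t)^{-1}$-Lipschitz, because its subproblem is $(1/t-\rho)$-strongly convex. Let $y_t\triangleq\prox_{tr}(x_k-tg(x_k))$, which is $\mathcal F_k$-measurable, and let $w_t\triangleq x_k(t)-y_t$. Then $\|w_t\|\le s\|e_k\|/(1-\rho s)$ and $\|x_k(t)-x_k\|^2\ge\frac12\|y_t-x_k\|^2-\|w_t\|^2$. Since $\nabla h_k$ is $2L$-Lipschitz,
\[
\Psi_k\le\sum_{t\in\cT}\Big(\big[h_k(y_t)-h_k(x_k)-\tfrac\lambda2\|y_t-x_k\|^2\big]_++\|\nabla h_k(y_t)\|\,\|w_t\|+(L+\lambda)\|w_t\|^2\Big).
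\]
By Lemma~\ref{lem:fixed} and the Cauchy--Schwarz inequality, each summand has mean at most
\[
\Big(\frac s\alpha+\frac{s}{1-\rho s}+\frac{(Ls+1)s}{(1-\rho s)^2}\Big)\frac{\sigma^2}{N_k}.
\]

In case (iv), let $\hat h_k\triangleq f-\hat f_k$. By the modified test and Young's inequality, we may take
\[
\Psi_k=\sum_{t\in\cT}\big[\hat h_k(x_k(t))-\hat h_k(x_k)-\tfrac\lambda2\|x_k(t)-x_k\|^2\big]_++\frac{\|\tg_k(x_k)-\nabla\hat f_k(x_k)\|^2}{2\lambda}.
\]
Each $x_k(t)$ is independent of the second batch, so Lemma~\ref{lem:fixed} bounds the mean of each bracket by $s\sigma^2/(\alpha N_k)$. The last term has mean at most $2s\sigma^2/(\alpha N_k)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold, $\alpha<1/2$, $N_k=N$ for all $k$, and one of the cases of Lemma~\ref{lem:descent} applies. Let $R_K$ be uniform on $\{1,\dots,K\}$ and independent of the iterates. Then, for any periods $\{p_j\}$,
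\begin{equation}\label{eq:upper}
\E\big[\res(x_{R_K})^2\big]\le\frac4{\bar\alpha}\Big(\frac1c+L^2s\Big)\Big(\frac\Delta K+\frac{\Gamma\sigma^2}N\Big)+\frac{2\sigma^2}N .
\end{equation}
\end{theorem}

\begin{proof}
Summing \eqref{eq:descent} gives $\bar\alpha\sum_{k<K}\|d_k\|^2/t_k\le\Delta+\sum_{k<K}\Psi_k$. Insert this into the average of \eqref{eq:res} over $k<K$ and take expectations.
\end{proof}

\section{Lower bound}

We now show that the batch size in case (iii) is needed. In our example, the trial point at stepsize $s$ minimizes a linear function over a polytope. Under the true gradient, exponentially many vertices are tied, and a small noise term breaks the tie. The vertex selected in this way has an unusually low sampled value, so it passes the test although the true objective has not decreased.

We first take $s=1$ and write $\ell$ for the smoothness constant. Fix $\gamma\in(0,1)$ such that $\alpha\le(1-\gamma)/2$ and $\ell\ge1+\gamma$. For $n\ge3$, set
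\begin{gather*}
m\triangleq\lfloor(n-1)/2\rfloor,\qquad\delta\triangleq\gamma/10,\qquad\pi\triangleq\gamma\delta/3,\\
A\triangleq(\ell+1)(1-\delta),\qquad B\triangleq(\ell-1)\delta,\qquad\tau\triangleq\frac{\min\{B,\alpha\delta\}}{6\sqrt m}.
\end{gather*}
Since $(\ell-1)/(\ell+1)\ge\gamma/3$, we have $A\pi\le B$. Write $x=(a,z)\in\R\times\R^{2m}$. If $n$ is even, the remaining coordinate is constrained to be zero and plays no role.

Let $\mathcal C$ be a maximal set of unit vectors in $\R^m$ with pairwise inner products at most $\delta$. It is finite, and maximality implies
\begin{equation}\label{eq:cover}
\max_{u\in\mathcal C}u^\top y\ge\delta\|y\|\quad\text{for all }y\in\R^m .
\end{equation}
Define two orthogonal \emph{blocks} $\cU^+\triangleq\mathcal C\times\{0\}$ and $\cU^-\triangleq\{0\}\times\mathcal C$ in $\R^{2m}$, with union $\cU$. Let $v(u)\triangleq(\pm\sqrt\delta,u)$ for $u\in\cU^\pm$, and let $P$ be the convex hull of these points.

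Let $\xi$ be standard Gaussian in $\R^{2m}$, and let $\theta>0$ be the level that a standard normal variable exceeds with probability $\pi$. Define
\[
b(u,\xi)\triangleq\mathbf 1\{u^\top\xi>\theta\},\qquad\cZ(\xi)\triangleq\{z:u^\top z\le\delta\text{ for all }u\in\cU\text{ with }b(u,\xi)=1\}.
\]
The example is
\begin{equation}\label{eq:example}
\begin{aligned}
F(x,\xi)&\triangleq\frac\ell2a^2+\frac12\|z\|^2-\frac{\ell+1}2\dist(z,\cZ(\xi))^2-\tau\xi^\top z,\\
r(x)&\triangleq\iota_P(x)-\frac12\|x\|^2 .
\end{aligned}
\end{equation}

Let $\Pi_\xi$ be the projection onto $\cZ(\xi)$, and let $u\in\cU$. If $b(u,\xi)=0$, then $u\in\cZ(\xi)$. If $b(u,\xi)=1$, then $\Pi_\xi u=\delta u$: this point lies in $\cZ(\xi)$ and is the projection of $u$ onto the larger set $\{z:u^\top z\le\delta\}$. Hence
\begin{equation}\label{eq:proj}
u-\Pi_\xi u=(1-\delta)\,b(u,\xi)\,u .
\end{equation}
Also, the quadratic terms cancel in the proximal subproblem at $t=1$. For all vectors $x$ and $\zeta$,
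\begin{equation}\label{eq:lin}
\prox_r(x-\zeta)=\operatorname*{argmin}_{y\in P}\ (\zeta-x)^\top y .
\end{equation}

\begin{lemma}[Properties of the example]\label{lem:ex}
For any $x_0\in P$, problem \eqref{eq:example} satisfies Assumptions~\ref{as:1}--\ref{as:3} with $L=\ell$, $\sigma=3\ell$ and $\Delta=\ell$, and $r$ is $1$-weakly convex. For every $u\in\cU$,
\[
\res(v(u))\ge\gamma^2\ell/40\qquad\text{and}\qquad\|G_1(v(u))\|\ge1 .
\]
\end{lemma}

\begin{proof}
The gradient of $F$ in $z$ is $z-(\ell+1)(z-\Pi_\xi z)-\tau\xi$. Let $y$ be an increment of $z$, and $w$ the corresponding increment of $z-\Pi_\xi z$. Firm nonexpansiveness gives $\|w\|^2\le y^\top w$, so
\[
\|y-(\ell+1)w\|^2\le\|y\|^2+(\ell^2-1)\|w\|^2\le\ell^2\|y\|^2 .
\]
Thus $\nabla F(\cdot,\xi)$ is $\ell$-Lipschitz, and it is unbiased by dominated convergence. On $P$ we have $\dist(z,\cZ(\xi))\le\|z\|\le1$. The gradient noise therefore has root mean square at most $\ell+1+\tau\sqrt{2m}\le3\ell$, and $-(\ell+1)/2\le\phi\le(\ell-1)/2$ on $P$. The claims on $r$ hold because $P$ is compact and convex.

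Let $x=v(u)=(a,u)$. By \eqref{eq:proj}, $g(x)-x=((\ell-1)a,\,-A\pi u)$. The linear function $(g(x)-x)^\top v(w)$ equals $-B$ for $w$ in the block opposite to $u$, and is at least $B-A\pi\ge0$ for $w$ in the block of $u$. By \eqref{eq:lin}, every point of $\prox_r(x-g(x))$ has its $z$-component orthogonal to $u$. This gives $\|G_1(x)\|\ge1$.

Finally, take $w$ in the opposite block and $d=v(w)-x$, so that $\|d\|^2=2+4\delta\le4$. The directional derivative of $\phi$ at $x$ along $d$ is $(g(x)-x)^\top d\le-B$. Every $\zeta\in\hat\partial\phi(x)$ thus satisfies $\zeta^\top d\le-B$. Since $\ell-1\ge\gamma\ell/2$, we obtain $\|\zeta\|\ge B/2\ge\gamma^2\ell/40$.
\end{proof}

For a batch $\xi_1,\dots,\xi_N$, let $\bar\xi$ and $\bar b(u)$ be the sample means of $\xi$ and $b(u,\xi)$. Given $u\in\cU$, let $\hat u$ be the almost surely unique maximizer of $\bar\xi^\top w$ over the block opposite to $u$. A step from $v(u)$ to $v(\hat u)$ will pass the test when $\bar b$ increases by
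\[
\omega\triangleq\frac{4\alpha(1+3\delta)}{(\ell+1)(1-\delta)^2}.
\]
This number satisfies
\begin{equation}\label{eq:omega}
\omega\le1-5\delta\qquad\text{and}\qquad\omega\le7\alpha/\ell .
\end{equation}
The first bound follows from $4\alpha/(\ell+1)\le1-10\delta\le(1-5\delta)(1-\delta)^2/(1+3\delta)$, and the second from $\delta\le1/10$.

\begin{lemma}[The selected vertex overfits]\label{lem:overfit}
There is $c_1>0$, depending only on $\gamma$, with the following property. If $u\in\cU$ is fixed and $N\le c_1m(\ell/\alpha)^2$, then with probability at least $1-5e^{-c_1m}$,
\begin{equation}\label{eq:good}
\|\bar\xi\|\le2\sqrt m\qquad\text{and}\qquad\bar b(\hat u)\ge\min\{\bar b(u),4\delta\}+\omega .
\end{equation}
\end{lemma}

\begin{proof}
We use the chi-square tail bounds $\Prob(\chi^2_{2m}>4m)\le e^{-m/8}$ and $\Prob(\chi^2_m<m/4)\le e^{-m/8}$. The former gives the first inequality in \eqref{eq:good}. Set
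\[
\nu\triangleq\frac\delta4\sqrt{m/N},\qquad\text{so that}\qquad N\nu^2=\delta^2m/16 .
\]
The latter bound and \eqref{eq:cover} show that $\mu\triangleq\hat u^\top\bar\xi\ge2\nu$, except with probability $e^{-m/8}$.

The centered samples $(\xi_i-\bar\xi)_i$ are independent of $\bar\xi$, and $\hat u$ is a function of $\bar\xi$. Conditionally on $\bar\xi$, the vector $(\hat u^\top\xi_i)_i$ therefore has the law of $(\mu+Z_i-\bar Z)_i$, where the $Z_i$ are i.i.d.\ standard normal with mean $\bar Z$. We have $\Prob(\bar Z>\nu)\le e^{-\delta^2m/32}$. If $\mu\ge2\nu$ and $\bar Z\le\nu$, then $Z_i>\theta-\nu$ implies $\mu+Z_i-\bar Z>\theta$. Writing $\pi_\nu\triangleq\Prob(Z_1>\theta-\nu)$, we conclude that for every real $y$,
\begin{equation}\label{eq:dom}
\Prob\big(\bar b(\hat u)<y\big)\le e^{-m/8}+e^{-\delta^2m/32}+\Prob\big(\mathrm{Bin}(N,\pi_\nu)<Ny\big).
\end{equation}
Let $\nu_0\triangleq\max\{2\theta,4/\sqrt\delta\}$, and let $3c_0$ be the minimum of the standard normal density on $[\theta-\nu_0,\theta]$. Both depend only on $\gamma$.

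\emph{Case $\nu\ge\nu_0$.} Here $1-\pi_\nu\le e^{-\nu^2/8}$. A union bound over the sets of failed trials gives
\[
\Prob\big(\mathrm{Bin}(N,\pi_\nu)<(1-\delta)N\big)\le2^Ne^{-\delta N\nu^2/8}\le e^{-\delta N\nu^2/16}=e^{-\delta^3m/256}.
\]
Apply \eqref{eq:dom} with $y=1-\delta$, which is at least $4\delta+\omega$ by \eqref{eq:omega}.

\emph{Case $\nu<\nu_0$.} Here $\pi_\nu\ge\pi+3c_0\nu$, while $N\bar b(u)$ has law $\mathrm{Bin}(N,\pi)$. By Hoeffding's inequality, each of the events
\[
\mathrm{Bin}(N,\pi_\nu)<N(\pi+2c_0\nu)\qquad\text{and}\qquad\bar b(u)>\pi+c_0\nu
\]
has probability at most $e^{-2Nc_0^2\nu^2}=e^{-c_0^2\delta^2m/8}$. Applying \eqref{eq:dom} with $y=\pi+2c_0\nu$, we get $\bar b(\hat u)-\bar b(u)\ge c_0\nu$ outside the exceptional events. If $c_1\le(c_0\delta/28)^2$, the hypothesis on $N$ gives $c_0\nu\ge7\alpha/\ell\ge\omega$.

In either case the failure probability is bounded by a sum of at most five terms. Each is at most $e^{-c_1m}$ when $c_1$ is small enough in terms of $\gamma$.
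\end{proof}

\begin{lemma}[Vertices lead to vertices]\label{lem:onestep}
Let $x_k=v(u)$. Almost surely on the event \eqref{eq:good}, the trial point $x_k(1)$ is $v(u)$ or $v(\hat u)$, and it satisfies \eqref{eq:armijo}.
\end{lemma}

\begin{proof}
By \eqref{eq:proj} and \eqref{eq:lin}, the trial point minimizes over $P$ a linear function whose value at $v(w)$ is
\[
\Lambda(w)=\begin{cases}B-A\bar b(u)\,u^\top w-\tau\bar\xi^\top w,&w\text{ in the block of }u,\\-B-\tau\bar\xi^\top w,&w\text{ in the opposite block.}\end{cases}
\]
Ties have probability zero, because $\bar b(u)$ takes finitely many values and $\bar\xi$ has a density. On \eqref{eq:good} we have $2\tau\|\bar\xi\|<\min\{B,\alpha\delta\}$. If $w\ne u$ lies in the block of $u$, then $u^\top w\le\delta$, and so
\[
\Lambda(w)\ge\delta\Lambda(u)+(1-\delta)\Lambda(\hat u)+2(1-\delta)B-2\tau\|\bar\xi\|>\min\{\Lambda(u),\Lambda(\hat u)\}.
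\]
Hence the trial point is $v(u)$ or $v(\hat u)$. In the first case, both sides of \eqref{eq:armijo} vanish.

In the second case, $\Lambda(\hat u)\le\Lambda(u)$ implies $A\bar b(u)\le3B$, so $\bar b(u)\le4\delta$. Then \eqref{eq:good} gives $\bar b(\hat u)-\bar b(u)\ge\omega$. By \eqref{eq:proj},
\begin{align*}
\tilde\phi_k(v(\hat u))-\tilde\phi_k(v(u))&=-\frac{(\ell+1)(1-\delta)^2}{2}\big(\bar b(\hat u)-\bar b(u)\big)-\tau\bar\xi^\top(\hat u-u)\\
&\le-2\alpha(1+3\delta)+\alpha\delta\\
&\le-\alpha(2+4\delta)=-\alpha\|v(\hat u)-v(u)\|^2 .\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:lower}
For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $\alpha\le(1-\gamma)/2$, $Ls\ge1+\gamma$, $\sigma,\Delta>0$ and $n\ge3$. Then there is a problem in $\R^n$ satisfying Assumptions~\ref{as:1}--\ref{as:3}, with $r$ Lipschitz on a compact domain and $(1/s)$-weakly convex, on which Algorithm~\ref{alg} behaves as follows. For every $\beta$, all periods $\{p_j\}$, every $K$, and all batch sizes
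\[
N_k\le c_\gamma\,n\,(Ls/\alpha)^2,
\]
with probability at least $1-5Ke^{-c_\gamma n}$ we have, for all $k\le K$,
\[
\res(x_k)\ge\frac{\gamma^2}{120}\min\{\sigma,\sqrt{L\Delta}\}\qquad\text{and}\qquad\|G_s(x_k)\|\ge\frac{\min\{\sigma,\sqrt{L\Delta}\}}{3Ls}.
\]
\end{theorem}

\begin{proof}
Take $\ell=Ls$ in \eqref{eq:example}, and run the method with initial stepsize $1$ from any $v(u)$. Let $c_\gamma\triangleq c_1/4$, and note that $m\ge n/4$. Apply Lemmas~\ref{lem:overfit} and~\ref{lem:onestep} conditionally on $\mathcal F_k$, and take a union bound over $k<K$. With the stated probability, every first trial is accepted and every iterate lies in $v(\cU)$. The stepsize is never reduced, so $\beta$ and $\{p_j\}$ have no effect.

Now let $D\triangleq\min\{\sigma/(3L),\sqrt{\Delta/L}\}$, and replace $F$ and $r$ by $(D^2/s)F(x/D,\xi)$ and $(D^2/s)r(x/D)$. A run with initial stepsize $s$ on this problem is the previous run with points multiplied by $D$, stepsizes by $s$, and both residuals by $D/s$. By Lemma~\ref{lem:ex}, the new problem has smoothness constant $L$, weak convexity modulus $1/s$, noise level at most $3LD\le\sigma$, and initial gap at most $LD^2\le\Delta$. Its residuals at the iterates are at least $\gamma^2LD/40$ and $D/s$, which gives the claim.
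\end{proof}

\begin{remark}[The transition is abrupt]
Fix $\beta$, and let $\alpha\le1/4$, $Ls\ge3/2$ and $L\Delta\ge\sigma^2$, so that $\gamma=1/2$ is admissible. For $N\le c_{1/2}\,n(Ls/\alpha)^2$, the squared residual can remain of order $\sigma^2$ for $e^{\Omega(n)}$ iterations. For $N\ge4C_1n(Ls/\alpha)^2$, the terms containing $\sigma^2$ in \eqref{eq:upper} total $\mathcal O(\sigma^2/n)$. An absolute constant factor in the batch size separates these two behaviors.
\end{remark}

We next adopt the rule $N_k=\lceil c_bK\rceil$ of \cite{WSX26}. Let $K(\epsilon,n)$ be the least budget for which Algorithm~\ref{alg} achieves $\E[\res(x_{R_K})]\le\epsilon$ on every problem in $\R^n$ that satisfies Assumptions~\ref{as:1}--\ref{as:3} with $\rho$-weakly convex $r$. Let $S(\epsilon,n)\triangleq K(\epsilon,n)\lceil c_bK(\epsilon,n)\rceil$ be the number of samples used.

\begin{corollary}\label{cor}
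Fix $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\rho\in[0,\infty]$ and $s,L,\sigma,\Delta,c_b>0$ with $Ls\ne1$. For all $n$ and all $\epsilon\le\epsilon_0$,
\[
\big(K(\epsilon,n),\,S(\epsilon,n)\big)=\begin{cases}\big(\Theta(\epsilon^{-2}),\ \Theta(\epsilon^{-4})\big),&s\min\{L,\rho\}<1,\\[2pt]\big(\Theta(\epsilon^{-2}+n),\ \Theta(\epsilon^{-4}+n^2)\big),&\text{otherwise.}\end{cases}
\]
Here $\epsilon_0>0$ and the implied constants depend only on the fixed parameters.
\end{corollary}

\begin{proof}
Since $S=\Theta(K^2)$, it suffices to treat $K$. The upper bounds follow from Jensen's inequality and Theorem~\ref{thm:upper} in cases (i)--(iii).

For the lower bound in $\epsilon$, let $a$ be the first coordinate of $x$. Take $F(x,\xi)=-2\epsilon a$, let $r$ be the indicator of $\{0\le a\le\Delta/(2\epsilon)\}$, and start at $0$. Until the far boundary is reached, each step is accepted at $t=s$ and increases $a$ by $2\epsilon s$, and the residual equals $2\epsilon$. Hence $K(\epsilon,n)\ge\Delta/(4s\epsilon^2)$.

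Now let $Ls>1$ and $\rho s\ge1$, and apply Theorem~\ref{thm:lower} with $\gamma=\min\{1-2\alpha,Ls-1\}$. If $\lceil c_bK\rceil\le c_\gamma n(Ls/\alpha)^2$, then $K=\mathcal O(n)$, so $5Ke^{-c_\gamma n}\le1/2$ for $n$ above some $n_0$. The expected residual is then at least $\gamma^2\min\{\sigma,\sqrt{L\Delta}\}/240$. Choose $\epsilon_0\le1$ below this number. Then $K(\epsilon,n)=\Omega(n)$ for $n>n_0$, and for $n\le n_0$ the term $\epsilon^{-2}$ dominates up to a constant.
\end{proof}

The regularizer in \eqref{eq:example} was designed for the purpose. The same mechanism affects hard thresholding, at the smaller scale suggested by Remark~\ref{rem:dim}.

\begin{proposition}[A sparsity constraint]\label{prop:sparse}
Let $r$ be the indicator of the vectors with at most one nonzero entry. Let $s=1$, $\alpha<1/2$, $N_k=N$ and $n\ge4^N$. There is a problem satisfying Assumptions~\ref{as:1}--\ref{as:3} with $L=2+256\alpha$, $\sigma=9$ and $\Delta=3$ on which, with probability at least $1-2Ke^{-N/8}$, Algorithm~\ref{alg} has $\res(x_k)\ge1$ for all $k\le K$.
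\end{proposition}

\begin{proof}
Let $\mathbf e_j$ be the coordinate vectors, $\xi$ uniform on $\{0,1\}^n$, $\tau=n^{-1/2}$, and $\psi(y)=[1-4\|y\|^2]_+^2$. Start at $\mathbf e_1$ and take
\[
F(x,\xi)=\|x\|^2-\sum_j(1-\tau+\tau\xi_j)\,\mathbf e_j^\top x-8\alpha\sum_j\xi_j\,\psi(x-\mathbf e_j).
\]
The gradient of $\psi$ is $32$-Lipschitz, has norm at most $4$, and vanishes at $0$. The translates $\psi(\cdot-\mathbf e_j)$ have disjoint supports. This gives the stated $L$, and bounds the gradient noise by $\frac12+16\alpha\le9$. Moreover $\phi(\mathbf e_1)\le\frac14$ and $\phi\ge-\frac14-4\alpha$, which gives $\Delta$. The derivative of $\phi$ at $\mathbf e_i$ along $-\mathbf e_i$ is $-1-\tau/2$, so $\res(\mathbf e_i)\ge1$.

Suppose that $x_k=\mathbf e_i$, and let $\bar\xi$ be the batch mean. Except with probability $e^{-N/8}+(1-2^{-N})^{n-1}\le2e^{-N/8}$, we have $\bar\xi_i\le3/4$ and $\bar\xi_j=1$ for some $j\ne i$. The $i$th entry of $x_k-\tg_k(x_k)$ has magnitude at most $\tau\le\frac12$, and every other entry equals $1-\tau+\tau\bar\xi_j$. Thus the trial point at $t=1$ is some $\mathbf e_j$ with $\bar\xi_j=1$. The sampled objective decreases by $(\tau+8\alpha)(1-\bar\xi_i)\ge2\alpha=\alpha\|\mathbf e_j-\mathbf e_i\|^2$, so the step is accepted. A union bound over $k<K$ completes the proof.
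\end{proof}

For this constraint and these parameters, Theorem~\ref{thm:upper} applies once $N$ exceeds a constant times $\log n$. Taking $K=N=\lfloor\log_4n\rfloor$ and $n\to\infty$ in Proposition~\ref{prop:sparse} shows that this order cannot be reduced.

\section{Conclusion}

Under Assumptions~\ref{as:1}--\ref{as:3}, with $\alpha<1/2$ and $Ls>1$, the convexity assumption in \cite{WSX26} can be relaxed to $\rho$-weak convexity with $\rho s<1$, and to no larger modulus, if the guarantees are to remain dimension-free. Beyond that point, the worst case requires batches of order $n(Ls/\alpha)^2$, and batches of that order suffice. The cause is the reuse of one batch to propose and to test a step, since the two-batch test removes the dependence on $n$.

We have not determined the dimension dependence when $Ls=1$ and $\rho s\ge1$, or the best dependence of $\Gamma$ on $1-\rho s$. It also remains open whether batches polylogarithmic in $n$ suffice for every separable nonconvex penalty.

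\begin{thebibliography}{99}\small
\bibitem{AKL} I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{COLT}, 2021.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.
\bibitem{Feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016. arXiv:1608.04414.
\bibitem{LOL} D.~Lakhmiri, D.~Orban, and A.~Lodi. A stochastic proximal method for nonsmooth regularized finite sum optimization. arXiv:2206.06531, 2022.
\bibitem{LLX} G.~Lan, T.~Li, and Y.~Xu. Projected gradient methods for nonconvex and stochastic optimization: New complexities and auto-conditioned stepsizes. Preprint, 2024.
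\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem{SSK} M.~Schliserman, U.~Sherman, and T.~Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. In \emph{ALT}, 2025.
\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Stochastic convex optimization. In \emph{COLT}, 2009.
\bibitem{WSX25} Q.~Wang, U.~V. Shanbhag, and Y.~Xie. A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals. arXiv:2512.14979, 2025.
\bibitem{WSX26} Q.~Wang, U.~V. Shanbhag, and Y.~Xie. A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals: Weakening boundedness of gradient. arXiv:2610.37947, 2026.
\bibitem{XJY} Y.~Xu, R.~Jin, and T.~Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. In \emph{NeurIPS}, 2019. arXiv:1902.07672.
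\bibitem{Yuan} G.~Yuan. Adaptive Lipschitz-free proximal gradient methods for stochastic composite nonconvex optimization. arXiv:2502.21099, 2025.
\bibitem{ZYJ} L.~Zhang, T.~Yang, and R.~Jin. Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. In \emph{COLT}, 2017.
\bibitem{ZGYU} W.~Zhang, W.~Gao, Y.~Ye, and M.~Udell. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.
\end{thebibliography}
\end{document}
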